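# DUALITY FOR NONCONVEX PROGRAMS WITH CONVEX WEAK CLOSURE AND THE CONVEX POINT OF CONTINUITY PROPERTY

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and problem setting

Let $Z$ be a real Banach space, $W$ its dual, and $((\ ,\ ))$ the pairing between them. Suppose we are given a real function $f$ on a nonempty subset $C$ of a real linear space $X$, a real function $g$ on a nonempty set $D\subset Z$, and a transformation $A:C\to Z$. Put $g=-\infty$ outside $D$. For each right-hand side $b\in Z$ we consider the problems

(I$_b$) Determine $M(b)=\inf\{f(x)-g(Ax-b)\,;\,x\in C\}$,

(II$_b$) Determine $M^*(b)=\sup\{d(w)+((b,w))\,;\,w\in W\}$,

where, with $R_0=[0,\infty)$,

$$E=\{(Ax-z,\ r+f(x)-g(z))\,;\,x\in C,\ z\in D,\ r\in R_0\},$$
$$d(w)=\inf\{r-((u,w))\,;\,(u,r)\in E\}.$$

For $b=0$ these are the problems of M. Yamasaki [16]. We call $b$ *feasible* if $b\in A(C)-D$. A bar denotes weak closure, while "closed" and "continuous" refer to the norm. The *subvalue* is $m(b)=\inf\{r\,;\,(b,r)\in\bar E\}$. One has $M^*\leqq m\leqq M$, and (I$_b$) is *normal* exactly when $M(b)=m(b)$ ([16], Theorems 7 and 10).

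Yamasaki showed that convexity of $\bar E$ alone gives $M^*(b)=m(b)$ whenever $m(b)<\infty$ ([16], Theorem 9). However, his two criteria for normality (Propositions 8 and 9) then apply only if $E$ itself is convex. We ask how much of his duality theory survives for nonconvex $E$. Say that a subset $F$ of a Banach space satisfies *condition* (H) if

(H. 1) $F$ is closed,

(H. 2) $\bar F$ is convex,

(H. 3) $\bar F$ has a nonempty bounded relatively weakly open subset.

The unit sphere of an infinite dimensional space is an example. The set $E$ satisfies (H. 3) if $A(C)-D$ is bounded, or if $M(b)\geqq\alpha\|b\|-\beta$ with $\alpha>0$.

The answer depends on the convex point of continuity property (CPCP) and the point of continuity property (PCP), which are recalled in § 2. Write $[f,C]$ for the epigraph of $f$.

(i) Let $Z$ have CPCP, let $E$ satisfy (H), and let $d\not\equiv-\infty$. Then both problems are solvable, with equal values, for a weakly dense set of feasible $b$. The dual solutions so obtained are norm dense in $\{d>-\infty\}$ (Theorem 1).

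(ii) Let $X$ be a Banach space with CPCP, let $[f,C]$ satisfy (H), and let $g$ be concave on a convex set $D$ in a finite dimensional $Z$. Let $A$ be weakly continuous on bounded sets and satisfy either of Yamasaki's conditions (M. 1), (M. 2). Then there is no gap at any $b$ in the relative interior of the convex hull of $A(C)-D$ (Theorem 2).

(iii) Let $X$ have PCP and let $[f,C]$ satisfy (H). A problem with one scalar equality constraint, weakly continuous on bounded sets but otherwise arbitrary, is normal for all but countably many $b$ (Theorem 3).

(iv) In every Banach space without CPCP all three conclusions fail. There are examples which are not normal at any feasible $b$, even with a single linear equality constraint (Theorem 4).

Thus CPCP is the exact limit of (i) and (ii). Whether it suffices for (iii) is left open.

For closed convex $E$, statement (i) holds in every Banach space, by the work of E. Bishop and R. R. Phelps [2] and of A. Brøndsted and R. T. Rockafellar [6]. For nonconvex bounded problems, C. Stegall [15] obtained a dense set of multipliers under the Radon–Nikodým property (RNP). R. E. Huff and P. D. Morris [12] showed that RNP is necessary if all closed bounded sets are admitted. Theorem 1 shows that (H. 2) takes one strictly beyond RNP.

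For a fixed right-hand side, duality theorems for nonconvex programs commonly assume that a set like $E$ is closed and convex, as in [7], or combine convexity of its closure with Slater's condition for inequalities, as in [13]. Theorem 2 admits equality constraints, and these make the geometry of $X$ relevant.

We borrow three ideas. Points of continuity are used to pass from a relaxed problem to the original one in the Baire category method for differential inclusions [14]. Lemma 4 follows the pattern of general position arguments in infinite dimensional topology [1]. The deletion of finitely many balls in § 5 is in the spirit of [12].

## § 2. Preliminaries

Let $S$ be a subset of a Banach space $Y$. We abbreviate "relatively weakly open" to *w-open*. For $p\in S$ put

$$\omega_S(p)=\inf\{\operatorname{diam}U\,;\,p\in U,\ U\text{ w-open in }S\},\qquad PC(S)=\{p\in S\,;\,\omega_S(p)=0\}.$$

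The sets $\{\omega_S<\varepsilon\}$ are w-open in $S$.

The space $Y$ has PCP if every nonempty bounded set has nonempty w-open subsets of arbitrarily small diameter. It has CPCP if this holds for every nonempty bounded convex set ([4], [5]). By Lemma 1 (3) below, these definitions agree with the usual ones in terms of $PC(S)$. One has

$$\text{reflexive}\Rightarrow\text{RNP}\Rightarrow\text{PCP}\Rightarrow\text{CPCP},$$

and no implication can be reversed (see [5] and [11] for the last two). The spaces $c_0$, $L^1[0,1]$ and $C[0,1]$ fail CPCP.

We give $Y\times R$ the norm $\|y\|+|r|$. Both properties pass from $Y$ to $Y\times R$: intersect the given set with a thin slab $|r-r_0|<\varepsilon$ and project to $Y$. Such slabs also show that $\omega_S$, for $S\subset Y\times R$, can be computed from diameters in the first coordinate alone.

**Lemma 1.** (1) *If $F$ is closed, then $PC(\bar F)\subset F$.*

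(2) *If $K$ is convex, $p,q\in K$ and $0\leqq t<1$, then*

$$\omega_K((1-t)p+tq)\geqq(1-t)\,\omega_K(p).$$

*In particular, $\omega_{\bar F}$ is finite everywhere if $F$ satisfies* (H).

(3) *Let $S\subset Y$ be closed with $\omega_S$ finite everywhere. If $Y$ has* PCP, *or if $Y$ has* CPCP *and $S$ is convex, then $PC(S)$ is weakly dense in $S$.*

Proof. (1) Every nonempty w-open subset of $\bar F$ meets $F$. Hence a point of $PC(\bar F)$ has distance zero from $F$.

(2) The map $y\mapsto(1-t)y+tq$ sends $K$ into $K$, is weakly continuous, and multiplies distances by $1-t$. This gives the inequality. For the last assertion, take $q$ in a bounded w-open set and $t$ near $1$.

(3) Let $U_0$ be nonempty and w-open. Given $U_{j-1}$, intersect $S$ with a weakly open convex set so as to obtain a nonempty bounded set whose closure lies in $U_{j-1}$. Inside it choose a nonempty w-open $U_j$ of diameter less than $1/j$. By completeness the $U_j$ have a common point, which belongs to $PC(S)\cap U_0$.

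We shall use the following known results.

**Proposition 1** ([9], [6]). *Let $h$ be a proper lower semicontinuous convex function on a Banach space.*

(1) *If $h$ is bounded below, $h(y)<\infty$ and $\varepsilon>0$, then there are $b$ and $w\in\partial h(b)$ with $h(b)+\varepsilon\|b-y\|\leqq h(y)$ and $\|w\|\leqq\varepsilon$.*

(2) *The domain of $\partial h$ is norm dense in $\{h<\infty\}$, and its range is norm dense in $\{h^*<\infty\}$.*

Part (1) is Ekeland's principle followed by the sum rule for subdifferentials.

**Proposition 2** (see [10]). (1) (Kaplansky) *A point in the weak closure of a subset of a Banach space is in the weak closure of a countable part of that subset.*

(2) (Mazur) *Let $Y_0$ be a finite dimensional subspace of a Banach space, and let $c,\theta>0$. There is a weak neighborhood $N$ of $0$ such that $\|y\|\leqq(1+\theta)\|y+\lambda v\|$ for all $y\in Y_0$, $\lambda\in R$ and $v\in N$ with $\|v\|\geqq c$.*

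## § 3. A duality theorem with attainment

For $S\subset Z\times R$, let $G(S)$ be the set of pairs $(p,w)\in S\times W$ such that $p$ minimizes $r-((u,w))$ over $(u,r)\in S$. If $(p,w)\in G(E)$ and $p=(b,r)$, then

$$M(b)=r=d(w)+((b,w))=M^*(b),$$

and both (I$_b$) and (II$_b$) have solutions.

Throughout this section we assume that $Z$ has CPCP, that $E$ satisfies (H), and that $d\not\equiv-\infty$. Then $K=\bar E$ is the epigraph of the proper lower semicontinuous convex function $m$, and $m^*=-d$. The set $G(K)$ consists of the pairs $(p,w)$ with $p=(b,m(b))$ and $w\in\partial m(b)$.

We need a point of $PC(K)$ which is also a support point. Lemma 1 and Proposition 1 do not give one directly, because the move to a support point with nearly prescribed slope may leave a given small w-open set. We therefore apply CPCP to an enlarged set.

**Lemma 2.** *Let $(p_0,w_0)\in G(K)$, let $U$ be a w-open neighborhood of $p_0$ in $K$, and let $\varepsilon>0$. There is $(p,w)\in G(K)$ with $p\in U$, $\|w-w_0\|\leqq\varepsilon$ and $\omega_K(p)\leqq\varepsilon$.*

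Proof. Translating $K$ and subtracting a continuous linear function from $m$ do not affect $\omega_K$. So we may suppose that $p_0=0$ and $w_0=0$, that is, $m\geqq0=m(0)$. By Lemma 1 (2) we may also suppose that $U$ is bounded.

Choose a symmetric convex weakly open neighborhood $N$ of $0$ in $Z$ and $\delta>0$ such that

$$K\cap\big(2N\times(-\infty,\delta)\big)\subset U,\qquad\{z\,;\,\|z\|<\delta/\varepsilon\}\subset N.$$

Put

$$Q=\{u\in N\,;\,m(y)+\varepsilon\|u-y\|<\delta\text{ for some }y\in Z\}.$$

This set is convex and contains $0$. If $u$ and $y$ are as in its definition, then $\|u-y\|<\delta/\varepsilon$, so $y\in2N$ and

$$(y,m(y))\in U.\tag{1}$$

Hence $Q$ is bounded. By CPCP there is a weakly open $O\subset Z$ such that $Q\cap O$ is nonempty and has diameter at most $\varepsilon$.

Take $u\in Q\cap O$ and a corresponding $y$. Apply Proposition 1 (1) to $m$ and $y$ to obtain $b$ and $w$. Then

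$$m(b)+\varepsilon\|u-b\|\leqq m(y)+\varepsilon\|u-y\|<\delta.$$

Thus $p=(b,m(b))$ lies in $U$ by (1), and $(p,w)\in G(K)$ with $\|w\|\leqq\varepsilon$. The set

$$V=\{(z,r)\in K\,;\,z+u-b\in N\cap O,\ r+\varepsilon\|u-b\|<\delta\}$$

is a w-open neighborhood of $p$. If $(z,r)\in V$, then $z+u-b\in Q\cap O$, with $z$ in the role of $y$. So the first coordinates of the points of $V$ form a set of diameter at most $\varepsilon$, and $\omega_K(p)\leqq\varepsilon$.

We now have

**Theorem 1.** *Assume that $Z$ has* CPCP, *that $E$ satisfies* (H), *and that $d\not\equiv-\infty$. Then $G(E)$ is dense in $G(\bar E)$ for the product of the weak topology of $Z\times R$ and the norm topology of $W$.*

*In particular, the $b$ for which* (I$_b$) *and* (II$_b$) *are solvable with $M(b)=M^*(b)$ are weakly dense in $A(C)-D$. The solutions of these problems* (II$_b$) *are norm dense in $\{d>-\infty\}$.*

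Proof. Let $(p_0,w_0)\in G(K)$, a w-open neighborhood $U_0$ of $p_0$, and $\varepsilon>0$ be given. By Lemma 2 we can choose successively $(p_j,w_j)\in G(K)$ and w-open sets $U_j\ni p_j$ such that the closure of $U_j$ lies in $U_{j-1}$ and

$$\operatorname{diam}U_j\leqq2^{-j},\qquad\|w_j-w_{j-1}\|\leqq2^{-j}\varepsilon.$$

The pairs converge in norm to some $(p,w)\in G(K)$ with $\|w-w_0\|\leqq\varepsilon$. Since $p$ lies in every $U_j$, we have $p\in PC(K)\subset E$. Therefore $(p,w)\in G(E)$ and $p\in U_0$. The remaining assertions follow from Proposition 1 (2).

Weak density of the right-hand sides cannot be improved to norm density in any infinite dimensional $Z$. Take the identity for $A$, the closed unit ball for $C$, and $f(x)=1-\|x\|$, $D=\{0\}$, $g=0$. Then $\bar E=C\times R_0$, and there is a gap whenever $\|b\|<1$.

## § 4. The case where $Z$ is finite dimensional

In this section $X$ is a Banach space and $A$ is defined on all of $X$. The conditions of [16], Theorem 5, read as follows:

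(M. 1) $A$ is linear.

(M. 2) $D$ is a cone, $g(z_1)\geqq g(z_2)$ whenever $z_1-z_2\in D$, and

$$A(tx_1+(1-t)x_2)-tAx_1-(1-t)Ax_2\in D\qquad(x_1,x_2\in X,\ 0<t<1).$$

We write ri for the relative interior and co for the convex hull.

**Lemma 3.** *Let $K$ be a convex subset of a Banach space, $T$ a continuous affine map from that space into a finite dimensional space, and $y\in\operatorname{ri}T(K)$. Put $S=K\cap T^{-1}(y)$. Then $\omega_S=\omega_K$ on $S$.*

Proof. Clearly $\omega_S\leqq\omega_K$. Choose a polytope $\Pi\subset K$ such that $T(\Pi)$ is a neighborhood of $y$ in the affine hull of $T(K)$. Let $p\in S$, let $N$ be a convex weak neighborhood of $0$, and put $V=S\cap(p+2N)$. Take $t\in(0,1)$ so small that $t(\Pi-p)\subset N$.

If $q\in K\cap(p+N)$ and $Tq$ is close enough to $y$, there is $e\in\Pi$ with $(1-t)Tq+tTe=y$. Then $(1-t)q+te\in V$. These points $q$ form a weak neighborhood of $p$ in $K$, so

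$$(1-t)\,\omega_K(p)\leqq\operatorname{diam}V+t\operatorname{diam}\Pi.$$

Let $t\to0$ and take the infimum over $N$.

**Theorem 2.** *Assume that $X$ has* CPCP, *$Z$ is finite dimensional, $[f,C]$ satisfies* (H), *$D$ is convex and $g$ is concave. Assume that $A$ is weakly continuous on bounded sets and that* (M. 1) *or* (M. 2) *holds. Then $\bar E$ is convex and $\operatorname{ri}\bar E\subset E$.*

*For every $b\in\operatorname{ri}\operatorname{co}(A(C)-D)$ we have $M(b)=M^*(b)$, and* (II$_b$) *has a solution if this value is finite.*

Proof. Put $F=[f,C]$ and $K=\bar F$. Let $\pi$ be the quotient map of $Z$ by the span of $D-D$. Under either condition, $T(x,r)=\pi Ax$ is continuous and affine. Put $K_0=K\cap T^{-1}(\operatorname{ri}T(K))$ and

$$E_1=\{(Ax-z,\ r-g(z)+s)\,;\,(x,r)\in K_0,\ z\in\operatorname{ri}D,\ s>0\}.$$

The set $E_1$ is convex. This is clear under (M. 1). Under (M. 2), take convex combinations of $x,r,z,s$, and then add to the combined $z$ the element of $D$ displayed in (M. 2). The result stays in $\operatorname{ri}D$, and $g$ does not decrease.

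Next, $E\subset\bar E_1$. Indeed, move $(x,r)\in F$ along a segment toward a point of $K_0$, and $z\in D$ toward a point of $\operatorname{ri}D$, using the continuity of $A$ and the concavity of $g$.

Finally, $E_1\subset E$. Let $(x,r),z,s$ be as in the definition of $E_1$, and put $S=K\cap T^{-1}(\pi Ax)$. By Lemmas 1 and 3, $PC(S)$ is weakly dense in $S$ and lies in $PC(K)\subset F$. Since $\omega_K$ is finite, there is a bounded net $(x_\alpha,r_\alpha)$ in $F\cap S$ converging weakly to $(x,r)$.

The points $z_\alpha=z+Ax_\alpha-Ax$ lie in the affine hull of $D$ and tend to $z$. Hence eventually $z_\alpha\in D$, and $g(z_\alpha)\to g(z)$. For large $\alpha$,

$$Ax_\alpha-z_\alpha=Ax-z,\qquad f(x_\alpha)-g(z_\alpha)<r-g(z)+s.$$

This proves the inclusion.

Therefore $\bar E=\bar E_1$ is convex and $\operatorname{ri}\bar E=\operatorname{ri}E_1\subset E$. For $b$ as in the statement, the line $\{b\}\times R$ meets $\operatorname{ri}\bar E$. Every point of $\bar E$ on this line is then a limit of points of $\operatorname{ri}\bar E$ on it. So $M(b)=m(b)<\infty$, and $m(b)=M^*(b)$ by [16], Theorem 9. If this value is finite, the convex function $m$ has a subgradient at $b$, and that subgradient solves (II$_b$).

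For a general nonlinear $A$, the sets $A^{-1}(b)$ are not convex and Lemma 3 is of no use. We shall instead move whole continuous families of points into $PC(K)$.

**Lemma 4.** *Let $K$ be a closed convex set with $\omega_K$ finite everywhere, in a Banach space with* PCP. *Let $P$ be a $k$-simplex, $\sigma:P\to K$ a continuous map, $N$ a weakly open neighborhood of $0$, and $\varepsilon>0$. There is a continuous $\tau:P\to K$ with $(\tau-\sigma)(P)\subset N$ and $\omega_K<\varepsilon$ on $\tau(P)$.*

Proof. Put $\eta=\varepsilon/(100(k+1))$ and $K_0=\{\omega_K\geqq\varepsilon\}$. Define weakly closed sets $K_\alpha$ by transfinite induction. If $K_\alpha\neq\emptyset$, obtain $K_{\alpha+1}$ by deleting a nonempty w-open subset of diameter less than $\eta$. At limit ordinals take intersections. Eventually $K_\alpha$ is empty.

Let $\alpha$ be the least ordinal for which some continuous $\tau:P\to K$ satisfies

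$$(\tau-\sigma)(P)\subset N,\qquad\tau(P)\cap K_\alpha=\emptyset.\tag{2}$$

We must show that $\alpha=0$. By compactness $\alpha$ is not a nonzero limit ordinal. Suppose that $\alpha=\beta+1$, and put $\Delta=K_\beta\setminus K_\alpha$.

Condition (2) is stable under small uniform perturbations. After a piecewise linear approximation and a slight contraction, we may therefore suppose that $\tau(P)\subset\operatorname{ri}\Pi$ for a polytope $\Pi\subset K$.

The set $B=\tau^{-1}(K_\beta)$ is compact and nonempty, and $\tau(B)\subset\Delta$. Every point of $\Pi$ sufficiently near $\tau(B)$ is the midpoint of a point of $\tau(B)$ and a point of $\Pi$. By Lemma 1 (2), $B$ has an open neighborhood $O$ in $P$ such that

$$\omega_K(\tau(s))\geqq\varepsilon/2,\qquad\operatorname{dist}(\tau(s),\Delta)<\eta\qquad(s\in O).$$

Let $O'$ be an open neighborhood of $B$ with closure in $O$. By compactness, choose a convex weak neighborhood $N'$ of $0$ such that

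$$(\tau-\sigma)(P)+2N'\subset N,\quad(\tau(P)+2N')\cap K_\alpha=\emptyset,\quad(\tau(P\setminus O')+2N')\cap K_\beta=\emptyset.\tag{3}$$

Triangulate $P$ so finely that every simplex meeting $O'$ lies in $O$, and that the piecewise linear interpolant $\tau_1$ of $\tau$ satisfies $(\tau_1-\tau)(P)\subset N'$ and $\|\tau_1-\tau\|<\eta$.

Let $s_1,\dots,s_n$ be the vertices in $O$. For each $i$, every weak neighborhood of $0$ contains a vector $v_i$ with

$$\tau(s_i)+v_i\in K,\qquad\|v_i\|\geqq\varepsilon/5.$$

By Proposition 2 (2), we can choose these vectors successively in $N'$ so that $v_1,\dots,v_n$ has basis constant at most $2$. Then $\|\sum\lambda_iv_i\|\geqq\frac14\max|\lambda_i|\,\|v_i\|$ for all scalars $\lambda_i$.

Let $v$ be the piecewise linear map equal to $v_i$ at $s_i$ and to $0$ at the other vertices. Then $\tau_2=\tau_1+v$ maps $P$ into $K$, and $(\tau_2-\tau)(P)\subset2N'$. For $s\in O'$, the vector $v(s)$ is a convex combination of at most $k+1$ of the $v_i$, so

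$$\|v(s)\|\geqq\frac{\varepsilon}{20(k+1)}=5\eta.$$

On the other hand, $\tau_2(s)\in\Delta$ would give $\|v(s)\|<3\eta$. Thus $\tau_2(O')$ misses $\Delta$. Together with (3), this shows that $\tau_2$ satisfies (2) with $\beta$ in place of $\alpha$, contrary to minimality.

**Proposition 3.** *Under the assumptions of Lemma* 4, *the map $\tau$ can be chosen with values in $PC(K)$.*

Proof. Put $\sigma_0=\sigma$, and let $N_0\subset N$ be a closed convex weak neighborhood of $0$. Given $\sigma_{j-1}$ and $N_{j-1}$, Lemma 4 provides a continuous $\sigma_j:P\to K$ with $(\sigma_j-\sigma_{j-1})(P)\subset\frac12N_{j-1}$ and $\omega_K<2^{-j}$ on $\sigma_j(P)$. By compactness there is a closed convex weak neighborhood $N_j\subset\frac12N_{j-1}$ of $0$ such that

$$\operatorname{diam}\big(K\cap(\sigma_j(s)+2N_j)\big)<2^{-j}\qquad(s\in P).$$

For $i>j$ we have $(\sigma_i-\sigma_j)(P)\subset N_j$. Hence the $\sigma_j$ converge uniformly in norm to a continuous $\tau$ with $(\tau-\sigma_j)(P)\subset N_j$ for all $j\geqq0$. It follows that $K\cap(\tau(s)+N_j)$ has diameter less than $2^{-j}$ for $j\geqq1$. So $\tau(s)\in PC(K)$.

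**Theorem 3.** *Assume that $X$ has* PCP *and $[f,C]$ satisfies* (H). *Let $Z=R$, $D=\{0\}$ and $g=0$, and let $A$ be weakly continuous on bounded sets. Then* (I$_b$) *is normal for all but countably many $b$. If moreover $\bar E$ is convex, then $M(b)=M^*(b)$ at every interior point $b$ of $\operatorname{co}A(C)$.*

Proof. Let $K$ be the weak closure of $[f,C]$. Since $\omega_K$ is finite, $(x,s)\mapsto Ax$ is weakly continuous on $K$. For each real $r$, the set

$$J_r=\{Ax\,;\,(x,s)\in K,\ s<r\}$$

is an interval, possibly empty.

Let $b$ be interior to $J_r$. There is a segment in $K\cap\{s<r\}$ with $Ax<b$ at one end and $Ax>b$ at the other. By Proposition 3 there is a continuous path in $PC(K)\subset[f,C]$ with the same three properties. On this path $Ax$ takes the value $b$, so $M(b)<r$.

If $m(b)<r$, then $b$ lies in the closure of $J_r$. Hence every $b$ with $m(b)<M(b)$ is an endpoint of $J_r$ for some rational $r$. This proves the first assertion.

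Under the additional assumptions, $m$ is convex and is upper semicontinuous at $b$. So $b$ is interior to $J_r$ for every $r>m(b)$. Thus $M(b)=m(b)$, and [16], Theorem 9 applies.

## § 5. Problems with a gap at every feasible right-hand side

**Lemma 5.** *If $Y$ fails* PCP, *it contains a nonempty bounded separable weakly closed set $K$ with $\omega_K\geqq3$ everywhere. If $Y$ fails* CPCP, *then $K$ can also be taken convex.*

Proof. After scaling, there is a nonempty bounded set $S$, convex in the second case, all of whose nonempty w-open subsets have diameter greater than $6$. Each $p\in S$ is in the weak closure of $\{q\in S\,;\,\|q-p\|>3\}$. By Proposition 2 (1), it is in the weak closure of a countable subset $S_p$ of this set.

Take a nonempty countable $S_0\subset S$ which contains $S_p$ whenever it contains $p$. In the second case let $S_0$ also be closed under rational convex combinations. Put $K=\bar S_0$. Every nonempty w-open subset of $K$ contains some $p\in S_0$ and meets $S_p$, so its diameter exceeds $3$.

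If $\omega_S\geqq3$ on $S$, a closed ball of radius $1$ meets $S$ in a relatively weakly closed set with empty interior. Consequently:

(∗) *No nonempty w-open subset of $S$ is covered by finitely many closed balls of radius $1$.*

**Theorem 4.** *Let $Y$ be a Banach space without* CPCP. *There are problems of the following two kinds, both with $X=Y$, $C$ closed, bounded and convex, $D=\{0\}$ and $g=0$, such that $[f,C]$ satisfies* (H) *and*

$$M^*(b)=m(b)=0<M(b)\quad\text{for every feasible }b.$$

(a) *$Z=Y$, $A$ is the identity and $f$ is Lipschitz. Here $E=[f,C]$.*

(b) *$Z=R$, $A$ is linear and continuous, $A(C)$ is a nondegenerate interval, and $0<f\leqq1$.*

Proof. Let $C$ be the convex set given by Lemma 5, and let $\{x_n\}$ be norm dense in $C$. In each case we construct a lower semicontinuous $f>0$ whose infimum on every nonempty w-open subset of $C$ is $0$. Then $[f,C]$ has weak closure $C\times R_0$ and satisfies (H). Moreover, for feasible $b$,

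$$0=d(0)\leqq M^*(b)\leqq m(b)=0.$$

(a) Put

$$f(x)=\sum_{n=1}^\infty2^{-n}\max\{0,\ 1-\|x-x_n\|\}.\tag{4}$$

This function is Lipschitz and positive on $C$. It is at most $2^{-n}$ outside the unit balls about $x_1,\dots,x_n$. By (∗) it has the required infima, and $M(b)=f(b)>0$.

(b) Let $A$ be a continuous linear functional which is not constant on $C$. Let $\{b_n\}$ be a dense sequence of distinct interior points of $A(C)$, and put

$$C_n=\{x\in C\,;\,Ax=b_n,\ \|x-x_i\|\geqq1\text{ for }i\leqq n\}.$$

These sets are closed and pairwise disjoint. They form a locally finite family in $C$, because the open unit ball about $x_i$ misses $C_n$ for $n\geqq i$. Define $f=1/n$ on $C_n$ and $f=1$ on the rest of $C$. Each sublevel set is $C$ or a union of some of the $C_n$, so $f$ is lower semicontinuous.

Let $U$ be a nonempty convex w-open subset of $C$. It contains an initial part of every segment in $C$ starting in $U$, so $A$ is not constant on $U$. Hence $U$ meets $S_n=C\cap A^{-1}(b_n)$ for infinitely many $n$. By Lemma 3, $\omega_{S_n}\geqq3$. By (∗), $U$ therefore meets $C_n$ for these $n$, and $\inf_Uf=0$.

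Finally, $M(b_n)\geqq1/n$, and $M(b)=1$ at every other feasible $b$.

In (b) the set $E$ contains $A(C)\times[1,\infty)$. So the interiority hypothesis of [16], Proposition 9 holds at every interior point of $A(C)$.

Both constructions also work when $C$ is a closed separable subspace of infinite dimension, since then $\omega_C=\infty$. Thus (H. 3) cannot be omitted from Theorems 1–3 in any infinite dimensional space.

**Corollary.** *For a Banach space $Y$ the following are equivalent.*

(1) *$Y$ has* CPCP.

(2) *Whenever $Z=Y$, $E$ satisfies* (H) *and $d\not\equiv-\infty$, we have $M(b)=M^*(b)$ for some feasible $b$.*

(3) *Whenever $X=Y$, $[f,C]$ satisfies* (H), *$A$ is a continuous linear functional, $D=\{0\}$ and $g=0$, we have $M=M^*$ on the interior of $\operatorname{co}A(C)$.*

(4) *For every nonempty closed bounded $F\subset Y$ with convex weak closure, the functionals attaining their maximum on $F$ are norm dense in the dual of $Y$.*

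Proof. Theorems 1, 2 and 4 give the equivalence of (1), (2) and (3). Theorem 1 applied to $E=F\times R_0$ shows that (1) implies (4).

Suppose (1) fails. Write $Y\cong Y_0\times R$, so that $Y_0$ also fails CPCP. Take $C$ and $f$ from Theorem 4 (a) for $Y_0$, and put

$$F=\{(x,r)\,;\,x\in C,\ f(x)\leqq r\leqq1\}.$$

Then $F$ is closed and bounded, and $\bar F=C\times[0,1]$. A functional with negative last coordinate attaining its maximum on $F$ would give an element of $G([f,C])$. But that set is empty, because there is a gap at every feasible $b$. So (4) fails.

## § 6. The case where $\bar E$ need not be convex

We finally show where the limit lies when (H. 2) is dropped. Call a problem *bounded* if $A(C)-D$ is bounded and $M$ is bounded below. In part (2) below, the positive assertion is Stegall's. Its converse is a counterpart, for duality gaps, of the theorems of Huff and Morris [12] and J. Bourgain [3] on extreme points.

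**Theorem 5.** (1) *$Z$ has* PCP *if and only if every bounded problem with closed $E$ is normal at some feasible $b$.*

(2) *$Z$ has* RNP *if and only if every bounded problem with weakly closed $E$ has $M(b)=M^*(b)$ at some feasible $b$.*

Proof. (1) If $Z$ has PCP, Lemma 1 gives a point $(b,r)\in PC(\bar E)$. Translation by $(0,r-m(b))$ is a weakly continuous isometry of $\bar E$ into itself. Hence $(b,m(b))\in PC(\bar E)\subset E$, and $M(b)=m(b)<\infty$.

If $Z$ fails PCP, take for $C$ the set given by Lemma 5, and repeat the construction (4). Then $m=0<M$ on $C$.

(2) Suppose that $Z$ has RNP. The function $M$ is proper, lower semicontinuous and bounded below, and its domain is bounded. By Stegall's theorem [15], $M-w$ therefore attains its minimum for some $w\in W$. So $G(E)$ is nonempty.

Suppose that $Z$ fails RNP. Then some bounded operator $T:L^1[0,1]\to Z$ has no bounded strongly measurable density [8]. Let $Z_0$ be the closure of its range. Choose functionals $w_j$ of norm at most $1$ which separate the points of $Z_0$, and define a compact operator $J:Z\to\ell^2$ by

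$$Jz=\big(2^{-j}((z,w_j))\big)_j.$$

The operator $JT$ has the Borel density $\gamma(t)=(2^{-j}(T^*w_j)(t))_j$.

Since $J$ is injective on the separable space $Z_0$, the Lusin–Souslin theorem shows that $J(Z_0)$ and $(J|_{Z_0})^{-1}$ are Borel. Suppose $\gamma(t)\in J(Z_0)$ almost everywhere. Then $\zeta=(J|_{Z_0})^{-1}\gamma$ is strongly measurable and represents $T$ on each set $\{\|\zeta\|\leqq n\}$. Hence $\|\zeta\|\leqq\|T\|$ almost everywhere and $\zeta$ is a density of $T$, which is impossible. By Lusin's theorem there is consequently a compact set $S$ of positive measure on which $\gamma$ is continuous and takes no value in $J(Z_0)$.

Let $C$ be the closure of the set of all $T\varphi$, where $\varphi$ is a probability density vanishing outside $S$. Let $A$ be the identity, $D=\{0\}$, $g=0$, and

$$f(z)=\operatorname{dist}(Jz,\gamma(S)).$$

The set $C$ is closed, bounded and convex, and $f$ is positive and weakly continuous on it. So $E$ is weakly closed and $M>0$ on $C$.

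Given $\varepsilon>0$, split $S$ into finitely many Borel sets on which $\gamma$ has oscillation less than $\varepsilon$. This expresses each $T\varphi$ as a convex combination of points of $C$ at which $f\leqq\varepsilon$. Since $M^*$ is convex, lower semicontinuous and at most $f$ on $C$, it follows that $M^*\leqq0$ on $C$. Thus there is a gap at every feasible $b$.
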